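\documentclass[11pt]{article}
\usepackage{amsmath,fullpage,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\rect}[5]{\draw (#1,#2) rectangle ++(#3,#4); \node at (#1+#3/2,#2+#4/2) {\scriptsize #5};}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A simpler lower bound for online rectangle packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that every deterministic online algorithm for packing oriented rectangles into unit squares has an asymptotic competitive ratio above $1.9387$. This implies Epstein's lower bound of $\frac{1274}{667}\approx 1.91$. A variant of the input gives $1.9125$ for randomized algorithms against an oblivious adversary.
\end{abstract}

\section{Introduction}

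In bin packing \cite{JDUGG}, a collection of items has to be distributed among as few identical bins as possible. An online algorithm sees the items one at a time, and it commits to a bin for each item before it sees the next.

In rectangle packing, the bins are unit squares and the items are rectangles with sides in $(0,1]$. The items of a bin must be placed inside it, parallel to its sides, without rotation, and with disjoint interiors. One may require the algorithm to fix the position of an item when it arrives, or only to choose its bin, so that the contents of a bin can be rearranged later. Our proof allows rearrangement, so it covers both models.

Let $A(I)$ be the number of bins that algorithm $A$ uses on input $I$, and let $OPT(I)$ be the smallest number of bins that can hold $I$. The asymptotic competitive ratio of $A$ is
$$R(A)=\lim_{n\to\infty}\ \sup_I\left\{\frac{A(I)}{OPT(I)}\ \bigg|\ OPT(I)\geq n\right\}.$$
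Algorithms are deterministic, except in Remark \ref{random}.

Han et al.\ \cite{Han} gave an algorithm for rectangle packing with ratio at most $2.5545$. Lower bounds of $1.6$, $1.808$ and $1.851$ were obtained by Galambos \cite{G91}, by Galambos and van Vliet \cite{GV94}, and by van Vliet \cite{vV}. The thesis of Blitz \cite{Blitz} outlines inputs for bounds up to $1.907$, and a full proof for $1.859$ appears in \cite{BHSVW}. Epstein \cite{E19} extended one of these inputs and proved the bound $\frac{1274}{667}\approx1.9100449$. We know of no later improvement, and of no shorter proof of that bound.

The input of \cite{E19} has $k+9$ item types, and the bound is obtained as $k$ tends to infinity. Items are given weights, and most of the work goes into bounding the weight of a bin. Each time the input moves to a larger height, the width drops back to just below $\frac14$. A later item may therefore be narrower than an earlier one, and six of the weight bounds need individual arguments about bins that mix two types.

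We use a different input, in which this difficulty does not arise. It starts with six batches of identical items, where neither the width nor the height ever decreases. It ends with one phase of items whose sides are close to $\frac12$, and whose exact widths depend on the decisions of the algorithm. This phase forces the algorithm to spread over $\frac43N$ bins a set of items that fits into $N$ half-bins, and the gain is large enough that six batches suffice. All the weight bounds then follow from one formula with one proof, and no limit over item types is needed. The resulting bound is $\frac{4525}{2334}\approx1.93873$.

The tools that we use are known. The weighted sum of costs is the method of \cite{BBG,BDE}, which is also used in \cite{E19} and is related to the linear programs of \cite{vV}. Counting items along horizontal lines is taken from \cite{E19,BHSVW}, and our rule for the weights is a form of the dominance of \cite{Blitz}. Sides just above $\frac12$, $\frac14$, $\frac15$ and $\frac1{21}$ occur in the square packing input of \cite{Blitz,BHSVW}. The last phase adapts a device from bin packing with two items per bin \cite{Blitz,BCKK,FK,BBDEL1}, where sizes are chosen by binary search. Such adaptive inputs were applied to square packing in \cite{BBDEL2}. Our contribution is the input that combines these tools. No earlier result is assumed in the proof.

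\section{Lower bound}

Fix an online algorithm $A$. Let $N$ be a positive multiple of $600$, and let $\eps=10^{-7}$. The input has seven phases, and it may stop after any of them. We write $I_i$ for the input consisting of the first $i$ phases. For $1\leq i\leq6$, phase $i$ consists of identical items of type $i$, which have
$$\mbox{width }\ \frac1{a_i}+\eps\qquad\mbox{and height }\ \frac1{b_i}+\eps .$$
Table \ref{tab} lists $a_i$, $b_i$, and the numbers of items.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.2}
$$
\begin{array}{||c|c|c|c|c|c|c||}
\hline\hline
\mbox{Type } i & a_i & b_i & \mbox{number of items} & \mbox{weight } v_i & V_i=(a_i-1)(b_i-1)v_i & 200\cdot\Omega_i\\
\hline
1 & 21 & 11 & 6N & 1 & 200 & 6\\
2 & 5 & 11 & 2N & 4 & 160 & 14\\
3 & 5 & 5 & 2N & 8 & 128 & 30\\
4 & 4 & 5 & 2N & 8 & 96 & 50\\
5 & 2 & 5 & N & 16 & 64 & 75\\
6 & 2 & 4 & N & 16 & 48 & 100\\
\hline
7 & 2 & 2 & 4N/3 & 32 & 32 & 200\\
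\hline\hline
\end{array}
$$
\caption{\label{tab} The input and the values used in its analysis. Type 7 consists of the marked items of phase 7. We show that $OPT(I_i)\leq\Omega_iN$, and that a bin opened in phase $i$ has weight at most $V_i$.}
\end{table}

The items of phase 7 are called \emph{tall}. They have height $\frac12+\eps$ and widths in $(\frac12-\eps,\frac12+\eps]$. Every tall item crosses the horizontal line through the center of its bin. Hence a bin holds at most two tall items, and their total width is at most $1$. A tall item is \emph{marked} if it is the first tall item that $A$ puts into its bin. Marked items are said to be of type 7. An item of type $i$ has weight $v_i$, and unmarked tall items have weight zero.

Phase 7 is defined as follows. Keep an interval $(\alpha,\beta)$, which is initially $(\frac12-\eps,\frac12)$. Present a tall item of width $x=\frac{\alpha+\beta}2$. If it becomes marked, set $\beta=x$, and otherwise set $\alpha=x$. Repeat this until there are $\frac{2N}3$ marked items. This happens after finitely many steps, since every unmarked tall item shares its bin with a marked one, and so there are never more unmarked items than marked items. Finally, present $\frac{2N}3$ tall items of width $1-\alpha$, which we call \emph{wide}.

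\begin{lemma}\label{tall}
Phase 7 has $\frac{4N}3$ marked items, and all of its items fit into $N$ rows of width $1$ and height $\frac12+\eps$.
\end{lemma}
\begin{proof}
When the wide items start to arrive, we have $\alpha<\beta\leq\frac12$. The marked items have widths in $[\beta,\frac12)$, and the unmarked items have widths at most $\alpha$. A wide item cannot join a marked item, as the marked item is either wide or has width at least $\beta$, and in both cases the total width exceeds $1$. Thus every wide item goes into a bin without tall items, and it becomes marked too.

For the second claim, put the first $\frac{2N}3$ marked items in pairs into $\frac N3$ rows. Give each wide item a row of its own, and add to it at most one of the unmarked items, of which there are at most $\frac{2N}3$.
\end{proof}

\begin{figure}[h!]
\centering
\begin{tikzpicture}[x=0.065cm,y=0.065cm]
\draw[thick] (0,0) rectangle (100,100);
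\foreach \y in {0,9.09,18.18,27.27,36.36} {\rect{0}{\y}{4.76}{9.09}{1}}
\rect{4.76}{0}{20}{20}{3}
\rect{4.76}{20}{20}{20}{3}
\rect{4.76}{40}{20}{9.09}{2}
\rect{24.76}{0}{25}{20}{4}
\rect{24.76}{20}{25}{20}{4}
\rect{24.76}{40}{20}{9.09}{2}
\rect{44.76}{40}{4.76}{9.09}{1}
\rect{49.76}{0}{50}{20}{5}
\rect{49.76}{20}{50}{25}{6}
\rect{0}{50}{50}{50}{tall}
\rect{50}{50}{50}{50}{tall}
\end{tikzpicture}
\caption{\label{fig} A bin of the offline packing of $I_7$, with four stacks below a row of tall items.}
\end{figure}

\begin{lemma}\label{opt}
For $1\leq i\leq7$, we have $OPT(I_i)\leq\Omega_iN$.
\end{lemma}
\begin{proof}
The only property of types 1 and 2 that we use is that their items fit into rectangles of sizes (width times height)
\begin{equation}\label{small}
\left(\tfrac1{20}-4\eps\right)\times\left(\tfrac1{10}-4\eps\right)
\qquad\mbox{and}\qquad
\left(\tfrac15+\eps\right)\times\left(\tfrac1{10}-4\eps\right),
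\end{equation}
respectively. In particular, a type 1 item and a type 2 item fit side by side into a $\frac14\times\frac1{10}$ box. We call two such items a \emph{pair}.

Split $I_6$ into $N$ identical groups, and arrange each group in four stacks (see Figure \ref{fig}):
\begin{enumerate}
\item five items of type 1;
\item two items of type 3, and one item of type 2 above them;
\item two items of type 4, and a pair above them;
\item one item of type 5 and one item of type 6.
\end{enumerate}
Every stack is lower than $\frac12-\eps$. Their widths are at most $\frac1{20}-4\eps$, $\frac15+\eps$, $\frac14+\eps$, and $\frac12+\eps$. So the first two stacks fit into width $\frac14$, the first three into width $\frac12$, and all four into width $1$.

For $I_7$, use one bin per group, and place a row from Lemma \ref{tall} above the stacks. For the shorter inputs we use boxes. A bin can be cut into $pq$ boxes of size $\frac1p\times\frac1q$, so the cost of a box is its area. The items of one group are packed as follows.
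\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
Input & Boxes & $200\,\cdot$ area\\
\hline
$I_1$ & six items of type 1, each in $\frac1{20}\times\frac1{10}$ & $6$\\
$I_2$ & two pairs, each in $\frac14\times\frac1{10}$; four items of type 1, each in $\frac1{20}\times\frac1{10}$ & $10+4$\\
$I_3$ & the first two stacks in $\frac14\times\frac12$; a pair in $\frac14\times\frac1{10}$ & $25+5$\\
$I_4$ & the first three stacks in $\frac12\times\frac12$ & $50$\\
$I_6$ & all four stacks in $1\times\frac12$ & $100$
\end{tabular}
\end{center}
For $I_5$, take the groups two at a time. The type 5 item of one group takes the place of the missing type 6 item of the other, which has the same width and a larger height. The two groups are then packed as for $I_4$ and $I_6$, at an average cost of $\frac{75}{200}$. As $200$ divides $N$, the boxes of each size fill an integer number of bins.
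\end{proof}

\medskip

Next, we bound the weights of the bins of $A$ at the end of $I_7$.

\begin{lemma}\label{weight}
A bin that $A$ opens in phase $i$ has total weight at most $V_i=(a_i-1)(b_i-1)v_i$.
\end{lemma}
\begin{proof}
The weights in Table \ref{tab} satisfy $v_{j+1}=\lfloor a_j/a_{j+1}\rfloor\lfloor b_j/b_{j+1}\rfloor\, v_j$ for $1\leq j\leq6$. Since $\lfloor x\rfloor\lfloor y\rfloor\leq\lfloor xy\rfloor$ for $x,y\geq0$, we get
\begin{equation}\label{dom}
v_j\leq\lfloor a_i/a_j\rfloor\,\lfloor b_i/b_j\rfloor\, v_i\qquad\mbox{for all } j\geq i .
\end{equation}

Fix a feasible arrangement of the bin and remove its unmarked tall item, if there is one. The remaining items have types $j\geq i$, and at most one of them is tall. Draw the $b_i-1$ horizontal lines at heights $\frac1{b_i},\ldots,\frac{b_i-1}{b_i}$. An item of type $j$ is higher than $\frac1{b_j}$, so at least $\lfloor b_i/b_j\rfloor$ lines meet its interior. Let it charge $\lfloor a_i/a_j\rfloor v_i$ to each of these lines. By (\ref{dom}), the charges cover its weight. It remains to show that no line is charged more than $(a_i-1)v_i$.

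Consider the items whose interiors meet one line, and let $s$ be the sum of their values $\frac1{a_j}$. We claim that $s<1$. If none of the items has a type $j\leq6$, then $s\leq\frac12$. Otherwise their total width, which is at most $1$, is strictly larger than $s$. Indeed, an item of type $j\leq6$ has width $\frac1{a_j}+\eps$, while the single tall item, if present, has width above $\frac1{a_7}-\eps$. The sum of the integers $\lfloor a_i/a_j\rfloor$ over these items is therefore at most $a_is<a_i$, and so it is at most $a_i-1$.
\end{proof}

\medskip

The three lemmas give the lower bound.

\begin{theorem}\label{main}
Every deterministic online algorithm $A$ for packing oriented rectangles into unit squares satisfies
$$R(A)\geq\frac{4525}{2334}>1.9387>\frac{1274}{667}.$$
\end{theorem}
\begin{proof}
By Table \ref{tab} and Lemma \ref{tall}, the total weight of $I_7$ is
$$(6+8+16+16+16+16)N+32\cdot\frac{4N}3=\frac{362}3N .$$
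Let $A_i=A(I_i)$ and $\rho=\max_i A_i/OPT(I_i)$, and put $A_0=V_8=0$. The algorithm opens $A_i-A_{i-1}$ bins in phase $i$, and $V_i$ decreases with $i$. By Lemmas \ref{weight} and \ref{opt},
\begin{equation}\label{sum}
\frac{362}3N\leq\sum_{i=1}^7V_i(A_i-A_{i-1})=\sum_{i=1}^7(V_i-V_{i+1})A_i\leq\rho N\sum_{i=1}^7(V_i-V_{i+1})\Omega_i .
\end{equation}
The last sum equals
$$\frac{40\cdot6+32\cdot14+32\cdot30+32\cdot50+16\cdot75+16\cdot100+32\cdot200}{200}=\frac{12448}{200}=62.24 .$$
Hence $\rho\geq\frac{362}{3\cdot62.24}=\frac{4525}{2334}$. Finally, the area of the type 1 items shows that $OPT(I_i)\geq\frac{6N}{231}$ for every $i$, and $N$ can be arbitrarily large.
\end{proof}

\begin{remark}\label{random}\rm
The input of \cite{E19} is fixed in advance, so the argument there also applies to randomized algorithms, where $A(I)$ is the expected cost and the adversary does not see the random choices. Two changes to our input give $1.9125>\frac{1274}{667}$ in this setting. Let $N$ be a multiple of $46200=420\cdot110$.

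First, let phase 7 consist of $N$ tall items of width $\frac{1-\eps}2$, followed, according to a fair coin, by $N$ tall items of width $\frac{1+\eps}2$ or by $\frac N2$ tall items of width $\frac12+\eps$. In both cases $N$ rows suffice. If the first $N$ tall items occupy $Y$ bins, then $N-Y$ bins hold two of them. The final number of marked items is then at least $2N-Y$ in the first case and at least $Y+\frac N2$ in the second. Their expected total weight is thus at least $32\cdot\frac{5N}4=40N$.

Second, add a phase 0 of $354N$ items with $a_0=421$, $b_0=111$ and $v_0=\frac1{200}$. As $v_1=20\cdot10\cdot v_0$, Lemma \ref{weight} still holds, with $V_0=231$. For the offline packings, attach a row of $84$ new items to the top of every type 2 item. To every type 1 item, attach a row of $20$ new items on its top and a column of $11$ on its right. This uses all the new items. The enlarged items have height $\frac1{11}+\frac1{111}+2\eps$ and widths $\frac1{21}+\frac1{421}+2\eps$ and $\frac15+\eps$. They still fit into the rectangles (\ref{small}), so $\Omega_2,\ldots,\Omega_7$ are unchanged. A bin holds $46200$ new items, so we can take $\Omega_0=\frac{354}{46200}$ and $\Omega_1=\frac6{200}+\frac{168}{46200}$. Applying the argument of (\ref{sum}) to expected costs, one of the possible inputs has ratio at least
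$$\frac{1.77+78+40}{62.24+(31\cdot354+40\cdot168)/46200}>1.9125 .$$
\end{remark}

\end{document}
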